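# Exact Distribution-Dependent Vapnik-Chervonenkis Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vapnik-Chervonenkis (VC) bounds control the probability that some set of a class has an empirical frequency far from its expectation. For a fixed distribution, the right exponent is known to be a Cramér transform. We determine the probability itself, up to a factor $1+o(1)$, for every VC class and every distribution. Once each frequency is read on the scale of its own Cramér transform, the joint tail is that of a Gaussian process. For deviations of size $\epsilon\ge\sqrt{V\log n/n}$, the relative error is of order $\epsilon V\log^2 n$, which is optimal up to one factor $\log n$. The same principle holds for any finite family of bounded functions, whatever their correlations. We deduce that the effective VC dimension observed with random labels is a box dimension. For noisy classification, we also obtain a VC bound, computed from the sample alone, which fails with probability $(1+o(1))\delta$ whenever $\log(1/\delta)=o(n/\log^4 n)$.

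## 1 Introduction and motivations

The inequality of Vapnik and Chervonenkis [18] holds for all distributions at once, and it is usually far from the truth for a given one. Vayatis and Azencott [21] asked what the bound becomes when the distribution is fixed. They split the question in three: the exponent, the power in the capacity term, and the constant. They proved an upper bound whose exponent is nearly a Cramér transform. Their aim was to fit such a formula to simulated tails and so measure an effective VC dimension, in the spirit of [19].

This programme needs an asymptotic equality, valid far in the tail and free of regularity assumptions on the class. The problem we address is therefore **the exact value of the uniform deviation probability for a fixed distribution**.

The answer separates two effects. The non-Gaussian nature of the sample matters only set by set, through the Cramér transform. The interaction between the sets is Gaussian and depends only on the probabilities of their pairwise intersections. We show that this description holds until $\epsilon$ is within logarithmic factors of a constant, and that it then fails.

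Pairwise intersections can be estimated from the data. This leads to a generalization bound whose failure probability is asymptotically equal to the prescribed one.

## 2 Classical VC bounds and Gaussian approximations

Let $X_1,\dots,X_n$, $n\ge3$, be independent with law $\mu$, and let $\mu_n$ be their empirical measure. Let $\Gamma$ be a countable family of measurable sets with VC dimension at most $V$, where $V\ge1$. We write

$$Q(n,\epsilon,\Gamma,\mu)=\Pr\Big\{\sup_{C\in\Gamma}|\mu_n(C)-\mu(C)|>\epsilon\Big\},\qquad \Lambda_p(x)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}.$$

The standard normal density and upper tail are $\phi$ and $\Psi$. The letters $K$ and $c$ denote positive universal constants which may change from line to line. The constants in $O(\cdot)$ are universal as well.

For a single set the problem is solved. Put $J(p,x)=\operatorname{sgn}(x-p)\sqrt{2\Lambda_p(x)}$. Zubkov and Serov [22] proved that a binomial $(n,p)$ variable $N$ satisfies

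$$\Pr\{N>k\}\le\Psi\big(\sqrt n\,J(p,k/n)\big)\le\Pr\{N\ge k\},\qquad 0<k<n.\tag{1}$$

For a class of sets, earlier work falls into three groups.

- *Upper bounds.* Talagrand [17] obtained the power $V-\frac12$ with the universal exponent. Vayatis [20] removed the loss in the exponent of [21], at the price of a larger polynomial factor. See [11] for a recent refinement of the classical bound.
- *Asymptotics for regular fields.* Tail equivalents are known for families with a finite-dimensional parameter and a prescribed local structure [4], [14].
- *High-dimensional central limit theorems.* These began with absolute errors [5], for which sharp rates under arbitrary covariance were found recently [7], [24]. Relative errors are treated in [2], [12], [23], [24], [25]. They compare the sum, possibly self-normalized, with a Gaussian vector *at the same thresholds*. By Cramér's theorem, this cannot work beyond $\epsilon=o(n^{-1/3})$, even for one set of measure $1/3$.

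**Table 1.** Estimates for general classes ($V$ fixed, $\Lambda$ the relevant Cramér transform)

| Source | Type of estimate | Result |
|---|---|---|
| Talagrand (1994) | upper bound | $K(V)(n\epsilon^2)^{V-1/2}e^{-2n\epsilon^2}$ |
| Vayatis-Azencott (1999) | upper bound | $K(V)(n\epsilon^2)^{V}e^{-(1-\beta)n\Lambda}$ |
| Vayatis (2003) | upper bound | $n^{O(V)}e^{-n\Lambda}$ |
| Gaussian approximation at equal thresholds | ratio $\to1$ | at best for $\epsilon=o(n^{-1/3})$ |
| This paper | ratio $\to1$ | for $\epsilon=o(1/\log^2n)$ |

## 3 Exact distribution-dependent results

For a set $C$ with $\sigma_C^2=\mu(C)(1-\mu(C))>0$, define

$$R_n(C)=\sqrt n\,J\big(\mu(C),\mu_n(C)\big).$$

Let $G_\mu$ be the centered Gaussian process with covariance

$$\mathbf E\,G_\mu(C)G_\mu(C')=\frac{\mu(C\cap C')-\mu(C)\mu(C')}{\sigma_C\,\sigma_{C'}}.$$

**Theorem 1.** *Assume that $\sigma_C\ge\sigma>0$ for all $C\in\Gamma$. Let $u_C\in[0,\infty]$ be arbitrary thresholds, and set*

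$$u=\inf_C u_C,\qquad L=V\log n,\qquad \Delta=\frac{(u+\sqrt L)\,L\log n}{\sigma\sqrt n}.$$

*If $\Delta\le c$, then*

$$\left|\frac{\Pr\{\exists C\in\Gamma:\ R_n(C)>u_C\}}{\Pr\{\exists C\in\Gamma:\ G_\mu(C)>u_C\}}-1\right|\le K\Delta .$$

*Remark 1.* The class, the distribution and $\sigma$ may depend on $n$. Since the thresholds are arbitrary, the theorem covers absolute, relative and weighted deviations. Two-sided statements follow by adding the complements to $\Gamma$, which gives a class of dimension at most $2V+1$.

For the quantity $Q$, no lower bound on the variances is needed.

**Corollary 1.** *There is a universal $c_0\in(0,1)$ with the following property. Let $\bar\sigma=\sup_C\sigma_C>0$, $L=V\log n$ and $\sigma=c_0\min(\bar\sigma,\epsilon\sqrt{n/L})$. Let $\Gamma^*$ consist of the sets of $\Gamma$ with $\sigma_C\ge\sigma$ and of their complements. If $\Delta'=\epsilon L\log n/\sigma^2\le c$, then*

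$$Q(n,\epsilon,\Gamma,\mu)=\big(1+O(\Delta')\big)\,\Pr\Big\{\exists C\in\Gamma^*:\ G_\mu(C)>\sqrt{2n\Lambda_{\mu(C)}(\mu(C)+\epsilon)}\Big\}.$$

*For fixed $\Gamma$ and $\mu$, the error tends to zero whenever $n^{-1/2}\le\epsilon=o(1/\log^2n)$.*

These results come from a theorem on real-valued functions, which also applies to bounded regression losses.

**Theorem 2.** *Let $f_1,\dots,f_d$ satisfy $\mu(f_k)=0$, $\mu(f_k^2)=1$ and $|f_k|\le B$. Let $\Lambda_{f_k}(x)=\sup_\theta\{\theta x-\log\mu(e^{\theta f_k})\}$ and*

$$R_k=\operatorname{sgn}(\mu_n(f_k))\sqrt{2n\Lambda_{f_k}(\mu_n(f_k))}.$$

*Let $(G_k)$ be centered Gaussian with covariance $\mu(f_jf_k)$. Given real numbers $u_k$ and $L\ge\log(dn)$, set*

$$u=\max(0,\min_ku_k),\qquad \Delta=\frac{B(u+\sqrt L)\,L\log n}{\sqrt n}.$$

*If $\Delta\le c$, then*

$$\left|\frac{\Pr\{\exists k:\ R_k>u_k\}}{\Pr\{\exists k:\ G_k>u_k\}}-1\right|\le K\Delta .$$

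*Remark 2.* The covariance matrix may be singular. For bounded $u$, Theorem 2 is a central limit theorem of the kind proved in [7], [24], and we claim no novelty there. Its point is that the error grows like $u$ instead of $u^3$. This carries the approximation from $u\approx n^{1/6}$ to $u\approx\sqrt n/(L\log n)$.

## 4 Comparison with Universal VC Bounds

We first identify the power in the capacity term. Let $N(\lambda)$ be the smallest number of balls of radius $\lambda$ covering $\Gamma$, for the distance $\mu(C\triangle C')$.

Consider the experiment of [19], where the labels are independent fair coins. Every error set then has measure $\frac12$. The distance between two error sets is the probability that the two classifiers disagree.

**Corollary 2.** *Fix $\Gamma$ and $\mu$ with $\mu(C)=\frac12$ for all $C\in\Gamma$. Assume that the box dimension $D=\lim_{\lambda\to0}\log N(\lambda)/\log(1/\lambda)$ exists. If $n\epsilon^2\to\infty$ and $\epsilon\log^2n\to0$, then*

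$$Q(n,\epsilon,\Gamma,\mu)=(n\epsilon^2)^{D-\frac12+o(1)}\,e^{-n\Lambda_{1/2}(\frac12+\epsilon)}.$$

Thus the dimension which should replace $V$ in Talagrand's power is $D$. The Gaussian part of this statement is classical in nature (see [16]), and Theorem 1 transfers it to the sample.

Next, the range and the error in Theorem 1 are nearly the best possible.

**Proposition 1.** *Let $n\ge K$ and $V\le n^{1/3}$. There is a class of VC dimension at most $V$, all of whose sets have measure $\frac12$, such that for $1\le u\le c\sqrt n$,*

$$\frac{\Pr\{\sup_CR_n(C)>u\}}{\Pr\{\sup_CG_\mu(C)>u\}}\ge\exp\Big(\frac{c\,u\,V\log n}{\sqrt n}\Big).$$

*Remark 3.* For $u\ge\sqrt L$, the exponent is of order $\Delta/\log n$. We do not know whether this last logarithm can be removed from Theorem 1. The proposition also shows that the theorem cannot extend to fixed $\epsilon$, even when $V=1$.

## 5 PAC-Learning Application

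For a probability measure $\nu$, let

$$\mathcal T_\nu(x)=\Pr\{\exists C\in\Gamma:\ 0<\nu(C)<1,\ G_\nu(C)>x\}.$$

The function $\mathcal T_{\mu_n}$ depends only on the sample. Indeed, with independent standard normal variables $g_i$, one may take

$$G_{\mu_n}(C)=\frac{\sum_ig_i\,(\mathbb 1_C(X_i)-\mu_n(C))}{\sqrt{n\mu_n(C)(1-\mu_n(C))}}.$$

Given $0<\delta\le\frac14$, define $u_0$ by $\Psi(u_0)=\delta$, and put

$$\hat u=\inf\{x\ge u_0:\ \mathcal T_{\mu_n}(x)\le\delta\}.$$

**Theorem 3.** *Assume that $\sigma_C\ge\sigma>0$ on $\Gamma$. Let $L=V\log n$ and $\eta=\sigma^{-1}\sqrt{(L+\log(1/\delta))/n}$. If $L\sqrt\eta\le c$, then*

$$\Pr\Big\{\sup_{C\in\Gamma}R_n(C)>\hat u\Big\}=\delta\,\big(1+O(L\sqrt\eta)\big).$$

Apply this to the sets of correctly classified examples, for a family of classifiers whose error rates stay away from $0$ and $1$. The statement

$$\mathrm{err}(h)\le\sup\Big\{p:\ \Lambda_p\big(\widehat{\mathrm{err}}(h)\big)\le\frac{\hat u^2}{2n}\Big\}\quad\text{for all classifiers }h$$

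then fails with probability $(1+o(1))\delta$. For fixed $V$ and $\sigma$, this holds uniformly in the distribution as long as $\log(1/\delta)=o(n/\log^4n)$.

*Remark 4.* Calibration by Gaussian multipliers is standard [5], [6], and its relative accuracy in the moderate deviation zone is studied in [23], [25]. Using the statistic $R_n$ is what allows nearly exponentially small $\delta$. We do not claim that the rate in Theorem 3 is optimal.

## 6 Proof of Theorem 2

We replace each event by a threshold crossing of a log-likelihood ratio. We then move from the sample to the Gaussian vector along a path on which every likelihood ratio keeps the same relative entropy. On this path, the terms of size $u^3/\sqrt n$ cancel.

Several tools are borrowed. Interpolation with a soft maximum is used as in [5]. The variational formula in Lemma 2 goes back to Ball, Barthe and Naor [1]. The use of normal cones is due to Nazarov [15], and was extended to faces of higher codimension in [9]. Weights proportional to likelihood ratios come from the method of Siegmund and Yakir (see [14]).

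### 6.1 Tilted laws

Norms and inner products of functions are those of $L^2(\mu)$. Write $\langle f_j,f_k\rangle=\rho_{jk}=\cos\alpha_{jk}$, with $\alpha_{jk}\in[0,\pi]$. Let $G$ be a standard Gaussian vector in $\mathcal H=\operatorname{span}(f_k)$, so that $G_k=\langle G,f_k\rangle$. For $e\in\mathcal H$, put $\hat e=(\langle e,f_k\rangle)_k\in\mathbb R^d$. Set

$$U=u+4\sqrt L,\qquad \eta=BU/\sqrt n,\qquad \beta=1/\eta,\qquad \ell=10\sqrt L.$$

Then $\eta L\log n\le4\Delta$ is small.

Let $P=\Pr\{\exists k:G_k>u_k\}$. We have $P\ge\Psi(u)\ge ce^{-u^2/2}/\sqrt n$. By Chernoff's bound, lowering to $U$ the thresholds which exceed $U$ changes both probabilities by at most $de^{-U^2/2}\le KP/n$. If some $u_k<-U$, both probabilities are at least $1-e^{-U^2/2}$ and we are done. We therefore assume $|u_k|\le U$, so that $0\le U-u_k\le8\sqrt L$.

For bounded $g$, let $\psi(g)=\log\mu(e^g)$. If $\|g\|_\infty=O(\eta)$, the tilted law $e^{g-\psi(g)}\mu$ has density $1+O(\eta)$. It changes variances by a factor $1+O(\eta)$, so by polarization

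$$\operatorname{Cov}_g(h,h')=\operatorname{Cov}(h,h')+O(\eta\|h\|\|h'\|).\tag{2}$$

Let $f$ be centered, with $\|f\|=1$ and $|f|\le2B$. Put $\psi_f(\theta)=\psi(\theta f)$ and

$$J_f(\theta)=\operatorname{sgn}(\theta)\sqrt{2\theta\psi_f'(\theta)-2\psi_f(\theta)}.$$

Then $\Lambda_f(\psi_f'(\theta))=J_f(\theta)^2/2$ and $J_fJ_f'=\theta\psi_f''$. Hence

$$\psi_f''(\theta)=1+O(\eta),\qquad J_f'(\theta)=1+O(\eta)\qquad\text{for }|\theta|\le4U/\sqrt n.\tag{3}$$

For $t\in[0,1]$, let $\theta(f)$ solve $J_f(\theta)=U\sqrt{t/n}$. Define

$$\theta_k=\theta(f_k),\qquad\psi_k=\psi(\theta_kf_k),\qquad\xi_k=\theta_kf_k-\psi_k,\qquad\mu^{(k)}=e^{\xi_k}\mu.$$

All the laws $\mu^{(k)}$ have the same relative entropy $tU^2/(2n)$. We write $\operatorname{Cov}_k$ and $\operatorname{Var}_k$ for moments under $\mu^{(k)}$.

**Lemma 1.** *Let $t>0$, $\alpha=\alpha_{jk}$ and $b_{jk}=\dfrac{\theta_k\operatorname{Cov}_j(f_j,f_k)}{\theta_j\operatorname{Var}_j(f_j)}-\rho_{jk}$. Then $b_{jj}=0$, and*

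$$|\theta_k-\theta_j|+|\psi_k-\psi_j|\le K\eta\alpha\,U/\sqrt n,\qquad |b_{jk}+b_{kj}|\le K\eta\,(\alpha\sin\alpha+\eta\alpha^2).$$

*Proof.* Assume $\alpha>0$, and put $D=\log(\theta_k/\theta_j)=O(\eta)$. For $\alpha<\pi$, let $f(a)$, $0\le a\le\alpha$, be the unit-speed arc from $f_j$ to $f_k$ on the unit sphere. Let $\chi(a)=\operatorname{Cov}_g(f,f')/\operatorname{Var}_g(f)$, where $f=f(a)$ and $g=\theta(f)f$. We have $f_k=f_j\cos\alpha+f'(0)\sin\alpha$ and $f_j=f_k\cos\alpha-f'(\alpha)\sin\alpha$. Therefore

$$b_{jk}+b_{kj}=2(\cosh D-1)\cos\alpha+\big(e^D\chi(0)-e^{-D}\chi(\alpha)\big)\sin\alpha.$$

For $\alpha=\pi$ the last term is absent. By (2), $\chi(0)$ and $\chi(\alpha)$ are $O(\eta)$. We claim that $D$ and $\chi(\alpha)-\chi(0)$ are $O(\eta\alpha)$. This is clear if $\alpha\ge\pi/2$.

If $\alpha<\pi/2$, then $|f(a)|\le2B$, so $\chi$ is defined and is $O(\eta)$ along the whole arc. The relative entropy is constant along the arc, and its derivative is $\operatorname{Cov}_g(g,g')$. This gives $(\log\theta)'=-\chi$, hence $D=O(\eta\alpha)$. Since $f''=-f$,

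$$\frac{d}{da}\operatorname{Cov}_g(f,f')=\operatorname{Var}_g(f')-\operatorname{Var}_g(f)+\kappa_g(f,f',g'),$$
$$\frac d{da}\operatorname{Var}_g(f)=2\operatorname{Cov}_g(f,f')+\kappa_g(f,f,g'),$$

where $\kappa_g$ is the mixed third central moment. Both $\kappa_g$ terms are $O(B\|g'\|)=O(\eta)$. With (2), this gives $\chi'=O(\eta)$ and proves the claim.

The bounds on $\theta_k-\theta_j$ and $b_{jk}+b_{kj}$ follow. Finally, differentiating $\psi$ along the segment from $\theta_jf_j$ to $\theta_kf_k$ gives $|\psi_k-\psi_j|\le K\eta\|\theta_kf_k-\theta_jf_j\|\le K\eta\alpha U/\sqrt n$. □

### 6.2 The interpolation

Let $\vartheta_k$ solve $J_{f_k}(\vartheta_k)=u_k/\sqrt n$. Using the values of $\theta_k$ and $\psi_k$ at $t=1$, define the constants $y_k=-n\{\theta_k\psi'_{f_k}(\vartheta_k)-\psi_k\}$. Taylor's formula at $\vartheta_k$ and (3) give

$$y_k=-\tfrac12u_k^2+\tfrac12(U-u_k)^2+O(\eta L),\qquad\text{so that}\qquad\sum_ke^{y_k}\le Ke^{35L}P.\tag{4}$$

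Let $s=1-t$, $\gamma=U\sqrt s$ and $\mathbf 1=(1,\dots,1)$. For $z\in\mathbb R$, put

$$S=y+z\mathbf 1+\sum_{i=1}^n\xi(X_i),\qquad Y=S+\gamma\hat G-\tfrac12\gamma^2\mathbf 1,$$

with $G$ independent of the sample. For $t=1$ and $z=0$, we have $Y_k>0$ exactly when $R_k>u_k$. For $t=0$, we have $Y_k=U(G_k-u_k)+z+O(\eta L)$. For every $t$,

$$\mathbf Ee^{Y_k}=e^{y_k+z},\qquad \mathbf Ee^{(Y_j+Y_k)/2}\le e^{z+(y_j+y_k)/2}\,e^{-U^2\|f_j-f_k\|^2/32}.\tag{5}$$

To see the inequality, note that the Gaussian part contributes the factor $\exp(-\gamma^2\|f_j-f_k\|^2/8)$. By (2), $\psi$ is strongly convex on the relevant segment, so the sample contributes at most $\exp(-n\|\theta_jf_j-\theta_kf_k\|^2/16)$. Finally, $\|\theta_jf_j-\theta_kf_k\|^2\ge\theta_j\theta_k\|f_j-f_k\|^2$.

Call $j$ and $k$ *far* if $\|f_j-f_k\|>r:=4\ell/U$. The last factor in (5) is then at most $e^{-50L}$. Call a term *negligible* if it is at most

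$$K(dn)^{10}e^{-50L}\Big(e^{-u^2/2}+\sum_ke^{y_k+z}\Big).$$

By (4), such a term is at most $KPe^{z_+}/n$. When $s\ge1/n$, the numbers $\beta^2,U^2,L,\gamma^{\pm2}$ and $1/s$ are $O(n)$. The factor $(dn)^{10}$ covers all the products of them which occur below.

Our test function on $\mathbb R^d$ is $\Phi=1-\pi_0$, where

$$\pi_0(x)=\Big(1+\sum_le^{\beta x_l}\Big)^{-1},\qquad\pi_k(x)=e^{\beta x_k}\pi_0(x).$$

Its derivatives are $\Phi_j=\partial_j\Phi=\beta\pi_0\pi_j$ and, for $j\ne k$, $\omega_{jk}=-\partial_{jk}\Phi=2\beta\pi_k\Phi_j$. Since $\pi_j\le\min(1,e^{\beta x_j})$,

$$\Phi_j\le\beta e^{x_j},\qquad\omega_{jk}\le2\beta^2e^{(x_j+x_k)/2},\qquad\sum_{k\ne j}\omega_{jk}\le2\beta\Phi_j.\tag{6}$$

With $a_0=50L/\beta\le1$, we also have

$$(1-e^{-50L})\,\mathbb 1\{\max_k x_k>a_0\}\le\Phi(x)\le\mathbb 1\{\max_k x_k>-a_0\}+3e^{-50L}\sum_ke^{x_k}.\tag{7}$$

Moreover $\Phi(x)=\Pr\{\max_k(x_k+\varepsilon_k)>0\}$, where $\varepsilon_k=(\mathcal G_k-\mathcal G_0)/\beta$ and the $\mathcal G_k$ are independent Gumbel variables.

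Let $A(t,z)=\mathbf E\Phi(Y)$. We use Lemma 5 of the appendix twice: first together with (7), then conditionally on $\varepsilon$. This gives

$$A(0,z)=P\,\big(1+O(|z|+\eta L)\big)\quad(|z|\le1),\qquad 0\le\partial_zA(0,z)\le KPe^{2z_+}\quad(z\in\mathbb R).\tag{8}$$

### 6.3 The derivative along the path

Fix $t\in(0,1)$. For $x\in\mathbb R^d$, let $Y^x=x+\gamma\hat G-\frac12\gamma^2\mathbf 1$ and

$$F(x)=\mathbf E\Phi(Y^x),\qquad p_j(x)=\mathbf E\Phi_j(Y^x)=e^{x_j}q_j(x),\qquad w_{jk}(x)=\mathbf E\omega_{jk}(Y^x).$$

The logarithms of $p_j,q_j,w_{jk}$ are $5\beta$-Lipschitz for $\|\cdot\|_\infty$. At the point $x$, define the quadratic forms

$$H_j[a]=-\partial_a^2\log q_j,\qquad\mathcal I_j[a]=H_j[a]+(\partial_a\log q_j)^2.$$

**Lemma 2.** *The form $H_j$ is nonnegative, and $\mathcal I_j[a]\le K\beta^2\|a\|_\infty^2$. If $a_j=0$, then $p_j\mathcal I_j[a]\le5\beta\sum_{k\neq j}w_{jk}a_k^2$. If $\|a\|_\infty=O(\eta)$, then for all $v$,*

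$$|q_j(x+a)-q_j(x)-\partial_aq_j(x)|\le Kq_j(x)\,\mathcal I_j[a],$$
$$|\partial_vq_j(x+a)-\partial_vq_j(x)|\le Kq_j(x)\sqrt{\mathcal I_j[v]\,\mathcal I_j[a]}.$$

*Proof.* Let $\mathcal V=-\log\Phi_j$. Its Hessian is $\nabla^2\mathcal V[a]=2\beta^2\operatorname{Var}_\pi(a)$, where $a$ is given the value $0$ at index $0$. Let $\mathbf E_j$ denote expectation under the law of $G$ weighted by $\Phi_j(Y^x)/p_j(x)$. This law has density proportional to $e^{-\mathcal U}$, with $\mathcal U=\mathcal V(Y^x)+\|G\|^2/2$. We have

$$H_j[a]=\mathbf E_j\,\partial_a^2\mathcal U-\mathbf{Var}_j(\partial_a\mathcal U).$$

For $\varphi\in C_c^\infty(\mathcal H)$, put $\mathsf L\varphi=\operatorname{div}\nabla\varphi-\langle\nabla_G\mathcal U,\nabla\varphi\rangle$. Integration by parts and Bochner's identity give

$$H_j[a]+\mathbf{Var}_j(\partial_a\mathcal U-\mathsf L\varphi)=\mathbf E_j\Big[\nabla^2\mathcal V(Y^x)\big[a+\gamma\widehat{\nabla\varphi}\big]+\|\nabla\varphi\|^2+\|\nabla^2\varphi\|_{HS}^2\Big].$$

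The functions $\mathsf L\varphi$ are dense among the centered square-integrable functions for this law [8]. So $H_j[a]$ is the infimum of the right-hand side over $\varphi$. In particular it is nonnegative, and the choice $\varphi=0$ gives the first bound.

When $x$ moves by $O(\eta)$ in $\|\cdot\|_\infty$, the weight defining $\mathbf E_j$ and the form $\nabla^2\mathcal V(Y^x)$ change by bounded factors. Hence the infimum $H_j$ also changes by a bounded factor.

Now write $\log q_j(x+a)-\log q_j(x)=b-b'$, where $b=\partial_a\log q_j(x)$. Then $|b|\le K$ and $0\le b'\le K\min(1,H_j[a])$. Also, by Cauchy-Schwarz, $\partial_v\log q_j$ varies by at most $K\sqrt{H_j[v]H_j[a]}$ between $x$ and $x+a$. The last two inequalities of the lemma follow.

Finally, suppose $a_j=0$. Then $p_j\mathcal I_j[a]=2(\partial_ap_j)^2/p_j-\partial_a^2p_j$. We have $\partial_a\Phi_j=-2\beta\Phi_j\sum_k\pi_ka_k$ and $\partial_a^2\Phi_j\ge-\beta\sum_k\omega_{jk}a_k^2$. Cauchy-Schwarz gives $(\partial_ap_j)^2\le2\beta p_j\sum_kw_{jk}a_k^2$, which proves the remaining bound. □

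Define

$$\Theta_j=\sum_i\mathcal I_j[\hat e_i],\qquad\mathcal R=\sum_{j<k}w_{jk}\,\alpha_{jk}\sin\alpha_{jk},$$

where $(e_i)$ is any orthonormal basis of $\mathcal H$. With $\mathbf f=(f_k)_k$ and $v_j=\hat f_j$, we have $\mu(\mathcal I_j[\mathbf f])=\Theta_j$ and $\mathcal I_j[v_j]\le\Theta_j$.

Let $T=S-\xi(X_n)$. The heat equation reads $\partial_tF=-\frac12U^2\sum_je^{x_j}\partial_{v_j}q_j$. Hence, with a dot for $d/dt$,

$$\partial_tA=\sum_j\mathbf E\Big[e^{T_j}\int\Big(n\dot\xi_j\,q_j(T+\xi)-\tfrac12U^2\,\partial_{v_j}q_j(T+\xi)\Big)d\mu^{(j)}\Big],$$

where

$$n\dot\xi_j=\frac{U^2\,(f_j-\mu^{(j)}(f_j))}{2\theta_j\operatorname{Var}_j(f_j)}=O\big(n\eta/\sqrt t\big).$$

Expand $q_j$ to first order at $T$, and replace $\partial_{v_j}q_j$ by its value at $T$. The constant term of $q_j$ integrates to zero. Since $b_{jj}=0$, the other main terms add up to

$$\tfrac12U^2\sum_{j,k}b_{jk}\,e^{T_j}\partial_kq_j(T)=-\tfrac12U^2\sum_{j<k}(b_{jk}+b_{kj})\,w_{jk}(T).$$

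By Lemma 2 and $U/\sqrt n\le\eta$, the two remainders for index $j$ are at most

$$K\eta t^{-1/2}\,p_j\,\big\{U^2\Theta_j+n\,\mu(\mathcal I_j[\xi])\big\}.$$

To bound the last term, write $\xi=\theta_j\mathbf f-\psi_jv_j+\zeta$. Then $\zeta_j=0$. Lemma 1 and $\psi_j=O(U^2/n)$ give $n\|\zeta_k\|^2\le K\eta^2U^2\alpha_{jk}^2$. By Lemma 2 again,

$$n\,p_j\,\mu(\mathcal I_j[\xi])\le KU^2\Big(p_j\Theta_j+\eta\sum_{k\ne j}w_{jk}\alpha_{jk}^2\Big).$$

Using Lemma 1 for the main terms, we conclude that

$$|\partial_tA|\le\frac{K\eta U^2}{\sqrt t}\,\mathbf E\Big[\sum_jp_j\Theta_j+\mathcal R+\eta\sum_{j<k}w_{jk}\alpha_{jk}^2\Big](T).\tag{9}$$

### 6.4 Two Gaussian estimates

It remains to show that the bracket in (9) compensates the factor $U^2$. In this subsection $s\ge1/n$.

Let $\Pi_j$ be the orthogonal projection of $\mathcal H$ onto $f_j^\perp$. Let $W=W(G)$ be a smooth vector field with bounded derivative. Integrate by parts against $\Phi_j(Y^x)$ with the field $\Pi_jW$, and sum over $j$. Since $\Pi_jf_j=0$ and $\Pi_jf_k+\Pi_kf_j=(1-\rho_{jk})(f_j+f_k)$, we get

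$$\sum_j\mathbf E\big[\Phi_j\,(\operatorname{div}\Pi_jW-\langle G,\Pi_jW\rangle)\big]=\gamma\sum_{j<k}(1-\rho_{jk})\,\mathbf E\big[\omega_{jk}\langle f_j+f_k,W\rangle\big].\tag{10}$$

**Lemma 3.** *At every point $x$,*

$$\gamma^2\sum_jp_j\Theta_j\le KL\sum_jp_j+\gamma(\gamma+\ell)\,\mathcal R+Kdn^2e^{-50L}\sum_je^{x_j}.$$

*Proof.* Let $M_j=\mathbf E_j(G-\gamma f_j)$. For a unit vector $e$, translating $G$ gives

$$\gamma\,\partial_{\hat e}\log q_j=\langle M_j,e\rangle,\qquad\gamma^2H_j[\hat e]=1-\mathbf{Var}_j\langle G,e\rangle.$$

Taking a basis which contains $f_j$, we obtain

$$\gamma^2\Theta_j\le1+2\|M_j\|^2+\mathbf E_j\big[\dim\mathcal H-1-\|\Pi_jG\|^2\big].$$

By (6), the weighted law of $G-\gamma f_j$ has density at most $\beta/q_j$ with respect to the standard Gaussian law. Jensen's inequality for $\exp\langle M_j,\cdot\rangle$ gives $\|M_j\|^2\le2\log(\beta/q_j)$. Also $q_j\log(\beta/q_j)\le50Lq_j+\beta e^{-50L}$. This takes care of the first two terms.

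Multiply the last term by $p_j$ and sum over $j$. By (10) with $W=G$, the result is

$$\gamma\sum_{j<k}(1-\rho_{jk})\,\mathbf E[\omega_{jk}(G_j+G_k)].$$

Write $G_j+G_k=2\cos(\alpha_{jk}/2)\,Z$ with $Z$ standard normal. By (6) and a translation of $Z$,

$$\mathbf E[\omega_{jk}Z]\le(\gamma+\ell)w_{jk}+\mathbf E[\omega_{jk}(Z-\gamma-\ell)_+]\le(\gamma+\ell)w_{jk}+2\beta^2e^{(x_j+x_k)/2}e^{-\ell^2/2}.$$

We conclude with $2(1-\cos\alpha)\cos(\alpha/2)\le\alpha\sin\alpha$. □

Put $h=\gamma/(U+\ell)$ and

$$\mathcal D(t,z)=\partial_zA(t,z)+\frac{A(t,z)-A(t,z-h)}h.$$

Note that $\partial_zA=\mathbf E\sum_jp_j(S)$.

**Lemma 4.** *Up to a negligible term, $U^2\,\mathbf E\mathcal R(S)\le KLs^{-1/2}\,\mathcal D(t,z)$.*

*Proof. First case: $r>1$,* so that $U<4\ell$. Fix $x$. The Gumbel representation gives $1-F(x)=\Pr\{G\in\mathcal K\}$, where

$$\mathcal K=\{g\in\mathcal H:\ \langle g,f_k\rangle\le a_k\text{ for all }k\},\qquad a_k=(\gamma^2/2-x_k-\varepsilon_k)/\gamma.$$

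The vector $a$ has a smooth density and is independent of $G$.

Fix $a$ and a pair with $\sin\alpha_{jk}>0$. Let $o$ be the point of $\operatorname{span}(f_j,f_k)$ at which the constraints $j$ and $k$ are equalities. Let $E$ be the set of $g\perp f_j,f_k$ such that $o+g$ satisfies all the other constraints strictly. Let $m_{jk}$ be the standard Gaussian measure of $E$ in that subspace. Conditioning on $(G_j,G_k)$ shows that

$$\gamma^2w_{jk}\sin\alpha_{jk}=\frac1{2\pi}\,\mathbf E_a\big[e^{-\|o\|^2/2}m_{jk}\big].$$

Put $\ell'=U+\ell$. Consider the wedge of points $o+g+v$, where $g\in E$, $v$ is a combination of $f_j,f_k$ with positive coefficients, and $\|v\|<1/\ell'$. If $\|o\|\le\ell'$, this wedge has Gaussian measure at least

$$c\,\alpha_{jk}\,\ell'^{-2}e^{-\|o\|^2/2}m_{jk}.$$

The point of $\mathcal K$ nearest to $o+g+v$ is $o+g$, and exactly the constraints $j,k$ are active there. So the wedges of different pairs are disjoint. They lie outside $\mathcal K$, and inside the polyhedron obtained by adding $1/\ell'$ to every $a_k$. Averaging over $a$,

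$$\gamma^2\mathcal R(x)\le K\ell'^2\{F(x)-F(x-h\mathbf 1)\}+d^2e^{-\ell'^2/2}.$$

Take $x=S$ and integrate. The last term is negligible, and $U^2\ell'^2h/\gamma^2=U\ell'/\sqrt s\le KL/\sqrt s$.

*Second case: $r\le1$.* Apply (10) at $x=S$ with

$$W=\sum_l\nu_lf_l,\qquad\nu_l=e^{Y_l}\Big/\sum_ie^{Y_i},$$

and integrate over the sample. Let $\nu^*_j$ be the total weight of the indices far from $j$. Since $\Phi_j\nu_l\le\beta e^{(Y_j+Y_l)/2}$, (5) shows that the terms containing $\Phi_j\nu_j^*$ are negligible.

We have $\langle f_j,W\rangle\ge\frac12-\frac32\nu_j^*$ and $\alpha\sin\alpha\le2(1-\cos\alpha)$. With (6), the right side of (10) is therefore at least $\frac\gamma2\mathbf E\mathcal R(S)$, up to a negligible term. On the left side,

$$\operatorname{div}\Pi_jW=\gamma\Big(\sum_l\nu_l\|\Pi_jf_l\|^2-\|\Pi_jW\|^2\Big)\le\gamma(r^2+\nu_j^*),$$
$$|\langle G,\Pi_jW\rangle|\le\ell(r+\nu_j^*)+\sum_l(|Z_{jl}|-\ell)_+ .$$

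Here $Z_{jl}=\langle G,\Pi_jf_l\rangle/\|\Pi_jf_l\|$, and indices with $\Pi_jf_l=0$ are omitted. Each $Z_{jl}$ is standard normal and independent of $Y_j$. By (6), the last sum contributes a negligible term. Thus, up to such terms,

$$\tfrac\gamma2\,\mathbf E\mathcal R(S)\le(\gamma r^2+\ell r)\,\partial_zA.$$

Since $Ur=4\ell$, the lemma follows. □

### 6.5 End of the proof

We claim that for $0<t<1$ and all $z$,

$$|\partial_tA(t,z)|\le\frac{K\eta L}{\sqrt t\,(s+1/n)}\,\big\{\mathcal D(t,z)+Pe^{z_+}\big\}.\tag{11}$$

Since $\|S-T\|_\infty=O(\eta)$, the values of $p_j$ and $w_{jk}$ at $T$ and at $S$ are comparable.

If $s\ge1/n$, Lemmas 3 and 4 bound the first two terms of (9), because $1+\ell/\gamma\le K/\sqrt s$. In the third term, far pairs are negligible by (5) and (6). For the other pairs, (6) gives $\eta U^2\sum w_{jk}\alpha_{jk}^2\le KL\sum p_j$.

If $s<1/n$, we use instead $U^2\Theta_j\le KU^2\beta^2B^2=Kn$ and $U^2\sum_kw_{jk}\le2np_j$. This proves (11).

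Let $0<\tau\le\frac12$, and define

$$\bar A(t,z)=\frac1\tau\int_z^{z+\tau}A(t,z')\,dz',\qquad\mathcal E=\sup_{t,z}e^{-2z_+}|\bar A(t,z)-\bar A(0,z)|\le1.$$

Since $A$ increases with $z$, (8) gives

$$\partial_z\bar A(t,z)\le\frac{\bar A(t,z+\tau)-\bar A(t,z-\tau)}\tau\le Ke^{2z_+}(P+\mathcal E/\tau).$$

The same bound then holds for the average of $\mathcal D(t,\cdot)$ over $[z,z+\tau]$. Average (11) over this interval and integrate in $t$. We get

$$\mathcal E\le K_1\Delta\,(P+\mathcal E/\tau)$$

with $K_1$ universal. The choice $\tau=2K_1\Delta$ yields $\mathcal E\le2K_1\Delta P$.

Finally, by (7),

$$\bar A(1,-a_0-\tau)-KP/n\le\Pr\{\exists k:R_k>u_k\}\le(1-e^{-50L})^{-1}\bar A(1,a_0).$$

By (8) and the bound on $\mathcal E$, both sides equal $P(1+O(\Delta))$. This proves Theorem 2. □

## 7 Proofs of the results on VC classes

We use the standard facts (A), (B), (C) stated in the appendix. Put $f_C=(\mathbb 1_C-\mu(C))/\sigma_C$ and $B=1/\sigma$. The statistic attached to $f_C$ in Theorem 2 is $R_n(C)$.

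### 7.1 Proof of Theorem 1

Let $U=u+K_0\sqrt L$, with $K_0$ large, and $\eta=BU/\sqrt n$. By (C), $\Pr\{\sup G_\mu>U\}\le n^{-2}e^{-u^2/2}$.

The crossing event becomes smaller if we discard the sets with $u_C>U$, and larger if we lower their thresholds to $U$. Each operation changes the Gaussian probability by a factor $1+O(1/n)$. So we may assume $u\le u_C\le U$. By (3), there is then $q_C$ such that $R_n(C)>u_C$ exactly when $\mu_n(C)>q_C$.

By (A), we can split $\Gamma$ into $d\le e^{KL}$ cells of $\mu$-diameter at most $2/n$, on each of which $u_C$ and $q_C$ vary by at most $1/n$. Choose $C_j$ in cell $j$, with thresholds $u_j$ and $q_j$. Let $O_j=\sup n\mu_n(C\setminus C_j)$, the supremum being over the cell. A crossing in the cell implies

$$n\mu_n(C_j)>nq_j-1-O_j.$$

Let $\Pr_j$ be the law of a sample from the exponential tilt of $\mu$ along $f_{C_j}$ which gives $C_j$ the mass $q_j$. This tilt has density $1+O(\eta)$. By (B), $\Pr_j\{O_j>K(L+x)\}\le e^{-x}$.

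On a crossing in cell $j$, the likelihood ratio $d\Pr/d\Pr_j$ is at most $\exp\{-u^2/2+2\eta(1+O_j)\}$. Since $\eta L$ is small, Cauchy-Schwarz gives, for every event $E$,

$$\Pr\big(\{\text{crossing in cell }j\}\cap E\big)\le Ke^{-u^2/2}\,{\Pr}_j(E)^{1/2}.\tag{12}$$

Take $E=\{O_j>KL\}$ with $K$ large, and use (3) outside $E$. With $b=KBL/\sqrt n$, we get

$$\Pr\{\exists j:R_n(C_j)>u_j\}\le\Pr\{\exists C:R_n(C)>u_C\}\le\Pr\{\exists j:R_n(C_j)>u_j-b\}+n^{-2}e^{-u^2/2}.\tag{13}$$

The same inequalities hold with $G_\mu$ in place of $R_n$, even if the cells have diameter $KL/n$. To see this, let $O_j=\sup(G_\mu(C)-G_\mu(C_j))$ over the cell, and tilt by $\exp(u_jG_\mu(C_j)-u_j^2/2)$. The tilt lowers the means of these differences. By (C), $O_j$ then exceeds $KB(L+x)/\sqrt n$ with probability at most $e^{-x}$. On a crossing, the likelihood ratio is at most $\exp\{-u^2/2+U(1/n+O_j)\}$. We conclude as above.

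Apply Theorem 2 to both ends of (13). By Lemma 5, the shift $b$ changes the Gaussian probability by a factor $1+O(Ub+1/n)=1+O(\Delta)$. □

### 7.2 Proof of Corollary 1

Apply Theorem 1 to $\Gamma^*$, with the thresholds in the statement. Since $\Lambda_p(p+\epsilon)\le\epsilon^2/(p(1-p))$, we have $u^2\le2n\epsilon^2/\bar\sigma^2$. Hence $\Delta\le K\Delta'$.

For each remaining set, either it or its complement has measure at most $2\sigma^2$. Apply (B) with $x=4c_0^2n\epsilon^2/\sigma^2$, which is at least $u^2+2L$. Recall that $\epsilon\le\sigma^2$. If $c_0$ is small, none of these sets deviates by more than $\epsilon$, except with probability $e^{-x}\le Kn^{-2}\Psi(u)$. □

### 7.3 Proof of Corollary 2

Let $u^2=2n\Lambda_{1/2}(\frac12+\epsilon)\sim4n\epsilon^2$. By Corollary 1, $Q/\mathcal T_\mu(u)$ lies between $1-o(1)$ and $2+o(1)$. It therefore suffices to show that, for large $u$,

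$$\tfrac12N(\lambda_1)\le\frac{\mathcal T_\mu(u)}{\Psi(u)}\le K(V)\,N(\lambda_2),\qquad\lambda_1=\frac{(4V+4)\log u}{u^2},\quad\lambda_2=\frac1{u^2\log u}.$$

Choose $N(\lambda_1)$ sets at mutual distances at least $\lambda_1$. For two of them, the average of the two Gaussian variables has variance at most $1-\lambda_1$. So both exceed $u$ with probability at most $e^{-u^2/2}u^{-2V-2}$. Bonferroni's inequality and (A) give the lower bound.

In a ball of radius $\lambda_2$ centered at $C_0$, write $G_\mu(C)=\rho_CG_\mu(C_0)+G^\perp(C)$, with $0\le\rho_C\le1$ and $G^\perp$ independent of $G_\mu(C_0)$. Let $O=\sup G^\perp$ over the ball. The supremum of $G_\mu$ over the ball exceeds $u$ with probability at most

$$\mathbf E\Psi(u-O)+\Pr\{O>u\}\le3\,\mathbf E\Psi(u-O)\le3\Psi(u)\,\mathbf Ee^{(u+1)O}.$$

By (C), the last expectation is at most $K(V)$. □

### 7.4 Proof of Proposition 1

Let $\mu$ be uniform on $[0,1]$, and let $\kappa$ be a small universal constant. Cut $[\frac12,1]$ into $m=\lceil n/(\kappa\log n)\rceil$ intervals of length $b=1/(2m)$. Let $\Gamma$ consist of the unions of $I=[0,\frac12-Vb]$ with exactly $V$ of these intervals. Its VC dimension is at most $V$. Put $a=6\sqrt\kappa\,V\log n/\sqrt n$, which tends to $0$.

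*The Gaussian side.* Fix $C_0\in\Gamma$. Under the tilt by $\exp(uG_\mu(C)-u^2/2)$, the difference $G_\mu(C)-G_\mu(C_0)$ has some variance $v\le8Vb$ and mean $uv/2$. Therefore

$$\Pr\{G_\mu(C)>u,\ G_\mu(C)-G_\mu(C_0)>a\}\le n^{-3V}e^{-u^2/2}.$$

Since $|\Gamma|\le n^V$, we get $\mathcal T_\mu(u)\le\Psi(u-a)+n^{-2}e^{-u^2/2}$.

*The empirical side.* Let $k=\lceil24\sqrt\kappa\log n\rceil$. Condition on a value of $n\mu_n(I)$ which is at most $3n/4$. For $\kappa$ small, each interval contains at least $k$ points with probability at least $(nb/4k)^ke^{-nb}\ge n^{-1/4}$. For multinomial counts, these events are pairwise negatively correlated. By Chebyshev's inequality, at least $V$ of them occur, except with probability $4n^{-2/3}$.

Let $q$ solve $\sqrt nJ(\frac12,q)=u$. Near $(\frac12,\frac12)$, the function $J(p,x)$ is smooth, with $\partial_xJ\ge1$ and $|\partial_pJ|\le3$. So (1) gives

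$$\Pr\{n\mu_n(I)+Vk>nq\}\ge\Psi\Big(u-\frac{Vk-1-3nVb}{\sqrt n}\Big)\ge\Psi(u-2a).$$

Also $\Pr\{\mu_n(I)>3/4\}\le e^{-n/8}$. The ratio in the statement is thus at least

$$(1-Kn^{-2/3})\,\frac{\Psi(u-2a)}{\Psi(u-a)}\ge(1-Kn^{-2/3})\,e^{a(u-2a)}\ge e^{au/3}.\qquad\square$$

### 7.5 Proof of Theorem 3

Let $R^*=\sup_CR_n(C)$. Let $\Omega$ be the event that

$$|\mu_n(E)-\mu(E)|\le K_2\big(\eta\,\mu(E)+\sqrt{\mu(E)L/n}+L/n\big)$$

for every Boolean combination $E$ of two sets of $\Gamma$. Use the cells of Sect. 7.1 with the constant threshold $u_0$. By (B), a large $K_2$ ensures $\Pr_j(\Omega^c)\le(dn^2)^{-2}$ for all $j$. Hence (12) gives

$$\Pr(\{R^*>u_0\}\setminus\Omega)\le K\delta/n.\tag{14}$$

*Correlations on $\Omega$.* Put $\kappa=L/(L+\log(1/\delta))$. Let $g$ be constant on the four atoms generated by $C$ and $C'$, with $|g|\le4B^2$. Since $\sqrt{\mu(E)L/n}\le\eta\mu(E)+L/(\eta n)$, we have on $\Omega$

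$$|\mu_n(g)-\mu(g)|\le K\eta\,(\mu(|g|)+\kappa).$$

Let $f=f_C$, $f'=f_{C'}$ and $D=\|f-f'\|$. Apply this bound to $f$, $f^2$, $f-f'$, $f^2-f'^2$ and $(f-f')^2$. The empirical standard deviations $\varsigma,\varsigma'$ of $f,f'$ are then $1+O(\eta)$, and they differ by $O(\eta(D+\kappa))$. So the empirical correlation $\hat\rho$ satisfies

$$2(1-\hat\rho)=\frac{\operatorname{Var}_{\mu_n}(f-f')-(\varsigma-\varsigma')^2}{\varsigma\varsigma'}=D^2+O\big(\eta(D^2+\kappa)\big).\tag{15}$$

*Tails on $\Omega$.* Fix a sample in $\Omega$ and $x\in[u_0,u_0+K\sqrt L]$. We claim that

$$|\mathcal T_{\mu_n}(x)/\mathcal T_\mu(x)-1|\le\Delta'':=K_3L\sqrt\eta.\tag{16}$$

The cells have $\mu_n$-diameter $O(L/n)$. By the Gaussian form of (13) and Lemma 5, it suffices to compare the two processes on $C_1,\dots,C_d$.

Take them independent, and let $G^t=\sqrt{1-t}\,G_\mu+\sqrt t\,G_{\mu_n}$. Put $U=x+K_0\sqrt L$ and $Y_k=U(G^t(C_k)-x)$. Then $\kappa$ is of order $L/U^2$, and $\mathbf Ee^{Y_k}\le e^{-x^2/2+KL}$. Use the function $\Phi$ of Sect. 6.2, now with $\beta=\eta^{-1/2}$. As the variances agree,

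$$\frac d{dt}\mathbf E\Phi(Y)=U^2\sum_{j<k}(\rho_{jk}-\hat\rho_{jk})\,\mathbf E\omega_{jk}(Y).$$

Let $K_4$ be large. For a pair with $U^2D^2>K_4L$, (15) gives $2(1-\hat\rho)\ge D^2/2$. By (6), such a pair has $\mathbf E\omega_{jk}\le2\beta^2e^{-x^2/2+KL-K_4L/16}$. For the other pairs, (15) gives $U^2|\rho_{jk}-\hat\rho_{jk}|\le K\eta L$. Lemma 5, applied conditionally on the Gumbel variables, gives $\sum_j\mathbf E\Phi_j\le2\mathbf E\Phi+de^{-U^2/2}$. Together with (6), we obtain

$$\Big|\frac d{dt}\mathbf E\Phi(Y)\Big|\le K\beta\eta L\,\mathbf E\Phi(Y)+\Psi(x)/n.$$

So the values at $t=0$ and $t=1$ agree up to a factor $1+O(L\sqrt\eta)$. To remove the smoothing, use (7) with $L$ replaced by a large multiple of $L$, and then Lemma 5. This costs a factor $1+O(L/\beta)$ and proves (16).

*Conclusion.* By (C), $\mathcal T_\mu$ is continuous. Choose $x_\pm$ with $\mathcal T_\mu(x_\pm)=\delta(1\mp2\Delta'')$. Again by (C), $u_0\le x_+\le u_0+K\sqrt L$. On $\Omega$, (16) gives $\max(x_-,u_0)\le\hat u\le x_+$. Since always $\hat u\ge u_0$, (14) yields

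$$\Pr\{R^*>x_+\}-K\delta/n\le\Pr\{R^*>\hat u\}\le\Pr\{R^*>\max(x_-,u_0)\}+K\delta/n.$$

Apply Theorem 1 to both sides. Its error is $O(\eta L\log n)=O(L\sqrt\eta)$. □

## 8 Appendix - Standard inequalities

**(A)** *Covering numbers* [10]. For every law and $0<\lambda\le1$, $N(\lambda)\le e(V+1)(2e/\lambda)^V$.

**(B)** *Relative deviations* (Vapnik and Chervonenkis; see [3, Sect. 5]). Let the sample have any law $\nu$, and let $L=V\log n$ and $x\ge0$. With probability at least $1-e^{-x}$, every Boolean combination $E$ of two sets of $\Gamma$ satisfies

$$|\mu_n(E)-\nu(E)|\le K\Big(\sqrt{\nu(E)(L+x)/n}+(L+x)/n\Big).$$

**(C)** *Gaussian suprema.* Assume $\sigma_C\ge\sigma$ on $\Gamma$, so that $\|f_C-f_{C'}\|\le2\sigma^{-1}\mu(C\triangle C')^{1/2}$. Combine (A) with Dudley's entropy bound and Gaussian concentration [13]. Each of the following then holds with probability at least $1-e^{-x}$:

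$$\sup_CG_\mu(C)\le K\sqrt{V\log(e/\sigma)}+\sqrt{2x},$$
$$\sup_{\mu(C\triangle C_0)\le\lambda}\big(G_\mu(C)-G_\mu(C_0)\big)\le K\sigma^{-1}\sqrt{\lambda\,(V\log(e/\lambda)+x)}.$$

The second bound also holds for the component of $G_\mu$ independent of $G_\mu(C_0)$, whose increments are smaller. Since all variances equal $1$, the law of $\sup_CG_\mu(C)$ has no atoms [6].

The last tool is a relative form of Nazarov's inequality [15], with his argument.

**Lemma 5.** *Let $G_1,\dots,G_d$ be jointly Gaussian standard variables. Let $a_k\in\mathbb R$, $U\ge1$ and $\mathcal P(b)=\Pr\{\exists k:G_k>a_k-b\}$. Then $\mathcal P$ is Lipschitz, and $\mathcal P'\le2U\mathcal P+de^{-U^2/2}$ almost everywhere. In particular, if $U|b|=O(1)$,*

$$\mathcal P(b)=\mathcal P(0)\,(1+O(U|b|))+O(de^{-U^2/2}).$$

*Proof.* Among identical variables, keep one with the smallest $a_k$. Put $c_k=a_k-b$ and

$$E_j=\{G_l-\rho_{jl}G_j<c_l-\rho_{jl}c_j\text{ for all }l\ne j\}.$$

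The event $E_j$ is independent of $G_j$. Splitting according to the index which maximizes $G_k-a_k$ gives $\mathcal P'(b)=\sum_j\phi(c_j)\Pr(E_j)$.

On $E_j\cap\{G_j>c_j\}$, the index $j$ is the unique maximizer. These events are therefore disjoint, and $\sum_j\Psi(c_j)\Pr(E_j)\le\mathcal P(b)$. Finally, $\phi(x)\le2U\Psi(x)$ for $x\le U$, and $\phi(x)\le e^{-U^2/2}$ for $x>U$. □
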